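# The Limit of Strategic Amnesia: Minimax Clearing under Linear and Quadratic Effort Costs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how well a platform can protect important events when $n$ agents pay to raise or lower the scores of $m$ events. The platform may divide its capacity $M$ by any continuous rule. It knows the common unit cost $c$ of effort, a bound $g$ on the range of each agent's stakes, and a bound $B$ on budgets. The *amnesia margin* of a rule is the largest amount by which an event that is visible at a pure equilibrium can trail the most important event. We show that the optimal margin is exactly $\min\{\sqrt{nMg/c},\,n\sqrt{2B/c}\}$ under quadratic costs, for every $m$, and we also find it exactly under linear costs. The first term is attained by a closed-form average of simplex projections. Under quadratic costs the value extends to mixed equilibria, exactly if $n\ge m$ and within a factor $1+9/\sqrt n$ otherwise. With quadratic costs and large budgets, requiring a unique equilibrium multiplies the optimal margin by a factor between $\sqrt2-m^{-1/2}$ and $5$. In that regime the worst-case importance loss of softmax, at its best gain, exceeds that of our rule by a factor that diverges as $n$ and $m$ grow.

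## I. INTRODUCTION

A platform that ranks past events sees their scores but cannot tell how much of each score was bought. If it responds sharply to scores, burying an awkward event becomes worth paying for. If it responds weakly, trivial events take attention from important ones even when nobody interferes. Some loss of fidelity is unavoidable, and a designer needs to know how much.

Wadhwa and Sultana [1] formalize this setting as the Memory Market Game, in which a softmax rule divides a fixed capacity. They exhibit *strategic amnesia*, an equilibrium in which a minor event is more visible than a major one. They prove uniqueness and convergence at low gain, compare parameters over a finite grid, and identify a distortion floor that only a different clearing rule could remove. We optimize over the clearing rule itself, and ask which importance gaps it can protect against every configuration of bounded stakes, budgets and eligibility.

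There are four contributions. First, we find the optimal guarantee over pure equilibria exactly, for linear and for quadratic costs (Theorem 1). For intermediate cost exponents and large budgets, our bounds meet as the number of events grows. The key is a rule under which each unit of score deficit that the platform tolerates removes one unit from the manipulation that agents can sustain.

Second, for quadratic costs, we show that equilibrium existence and protection against mixed play cost nothing if $n\ge m$, and cost a vanishing fraction of the margin as $n\to\infty$ (Theorem 2). Third, uniqueness is not free: with quadratic costs, large budgets and $m\ge6$, no optimal rule guarantees it. A constant factor suffices to buy both uniqueness and geometric convergence (Theorem 3).

Fourth, for large budgets, we bound the optimum within constant factors for all cost exponents and for displays with several slots. For quadratic costs we do the same for the proportional target of [1], and we show that softmax cannot be tuned to match our rule. Throughout, preservation and suppression have equal unit costs.

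*Related literature:* One stream trades the accuracy of a selection rule against its Lipschitz constant. Epasto et al. [2] obtain tradeoffs that are optimal up to constants, and our margin is the equilibrium counterpart of their worst-case approximation. Goldberg, Fanti and Shah [3] prove that a clipped linear rule has nearly optimal regret among Lipschitz rules. That rule is known as sparsemax [4] or Rankmax [5], and with two events it is the piecewise-linear contest of [6]. The papers [2], [3] are closest to ours. With linear costs a Lipschitz bound deters all effort, so our linear-cost result is near to theirs in spirit. With strictly convex costs small efforts are almost free, and the rule must control an equilibrium in which manipulation occurs.

A second stream designs for manipulable data. It includes linear scoring rules [7], [8], score-based mechanisms for one agent [9], Bayesian allocation among agents who inflate their own signals [10], and contest success functions chosen to elicit effort [11]. Here there is no prior, and any agent may move any score in either direction.

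A third stream concerns stability. Concavity gives pure equilibria [12], noise can restore them in tournaments [13], and Madmon et al. [14] characterize the proportional ranking functions that induce concave publishers' games. Our smoothing uses the cosine-squared density, which minimizes Fisher information on an interval [15] and whose product form was used for high-dimensional rounding in [16].

## II. THE GAME AND THE DESIGN PROBLEM

### A. Agents, events and clearing rules

We use the game of [1] with a general clearing rule. There are $n\ge1$ agents and a set $\mathcal E$ of $m\ge2$ events, with importance vector $\omega\in\mathbb R_+^m$. The cost exponent is $p:=1+\tau$, where $\tau\ge0$.

*Efforts and scores:* Agent $i$ chooses a signed effort $a_i\in\mathbb R^m$, supported on its eligibility set $\mathcal E_i\subseteq\mathcal E$, subject to $c\|a_i\|_p^p\le B_i$. Positive entries are preservation and negative entries are suppression. Signed efforts lose no equilibria, because a best response never does both on one event. The scores are
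$$S=\omega+\nu,\qquad \nu:=\sum_i a_i .$$

*Clearing and payoffs:* A *clearing rule* is any continuous map $x:\mathbb R^m\to\mathbb R_+^m$ with $\sum_e x_e=M$. Agent $i$ has stakes $\gamma_i\in\mathbb R^m$ and payoff
$$U_i=G_i(S)-c\|a_i\|_p^p,\qquad G_i(S):=\gamma_i\cdot x(S).$$

An *instance* is a choice of $\omega$ and $(\mathcal E_i,\gamma_i,B_i)_i$ satisfying:

**(A1) Bounded stakes.** $\max_e\gamma_i(e)-\min_e\gamma_i(e)\le g$ for every $i$.

**(A2) Bounded budgets.** $0<B_i<\infty$ and $B_i\le B$ for every $i$.

Here $M,g,c>0$, and $B=\infty$ is allowed. A rule may depend on $(n,m,M,g,c,\tau,B)$ but not on the instance. Adding a constant to an agent's stakes changes no incentive, so in upper bounds we take $\gamma_i\in[0,g]^m$.

### B. Equilibrium and the amnesia margin

As in [1], a pure Nash equilibrium is called a Memory Market Equilibrium (MME). Mixed equilibria always exist, by Glicksberg's theorem [17]. Event $e$ is *visible* if $x_e>0$.

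**Definition 1 (Amnesia margin).** The margin $\Delta(x)$ of a rule is the supremum of $\omega_f-\omega_e$ over all instances, all their MMEs, all visible events $e$ and all events $f$. The margin $\Delta^{\rm mix}(x)$ is the same supremum over mixed equilibria and events $e$ that are visible with positive probability. The optimal margins are
$$\Delta_\star:=\inf_x\Delta(x)\ \le\ \Delta_\star^{\rm mix}:=\inf_x\Delta^{\rm mix}(x).$$

In particular, an event that leads all others in importance by more than $\Delta(x)$ keeps the whole capacity at every MME. The results are expressed through
$$R:=\big(n^\tau Mg/c\big)^{1/p},\qquad b:=\frac{nB}{Mg}. \tag{1}$$
Moving one score by $R$, with the work shared equally, costs the agents $Mg$ in total. We write $\partial_e$ for $\partial/\partial S_e$, $y_+$ for $\max\{y,0\}$, and $\mathbf 1_Z$, $\mathbf 1_f$ for indicator vectors.

## III. THE MINIMAX RULE

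### A. Averaged water filling

For $\delta>0$ let the *level* $t_\delta(S)$ be the unique solution of $\sum_e(S_e-t)_+=\delta$, and put
$$u_e^\delta(S):=(S_e-t_\delta)_+,\qquad A_\delta:=\{e:S_e>t_\delta\}.$$
The vector $u^\delta$ is the Euclidean projection of $S$ onto the simplex of mass $\delta$ [4], so it is 1-Lipschitz in $S$. The rule $Mu^\delta/\delta$ is sparsemax.

**Lemma 1 (Water filling).** *The map $u^\delta(S)$ is continuous and piecewise affine in $(S,\delta)$. Fix $S$ and $\gamma\in\mathbb R^m$, and let $\bar\gamma_\delta$ be the mean of $\gamma$ over $A_\delta$. For all but at most $m$ values of $\delta$, the set $A_\delta$ is constant near $(S,\delta)$ and*
$$\partial_e(\gamma\cdot u^\delta)=\mathbf 1\{e\in A_\delta\}\big(\gamma(e)-\bar\gamma_\delta\big),\qquad \frac{\partial u_e^\delta}{\partial\delta}=\frac{\mathbf 1\{e\in A_\delta\}}{|A_\delta|}. \tag{2}$$

*Proof.* The level is continuous. On the polyhedral cell where $A_\delta=A$, it equals $(\sum_{j\in A}S_j-\delta)/|A|$. It strictly decreases in $\delta$, so it coincides with a score for at most $m$ values of $\delta$. Elsewhere $A_\delta$ is locally constant, and differentiating the formula for the level gives (2). ∎

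**Definition 2 (Averaged rule).** For $0<\tau\le1$, let
$$x^\star(S):=\frac{Mp}{R^p}\int_0^R u^\delta(S)\,w(\delta)\,d\delta,\qquad w(\delta):=\tau(R-\delta)^{\tau-1}. \tag{3}$$

This is the mean of sparsemax when $\delta/R$ has the $\mathrm{Beta}(2,\tau)$ distribution. From now on write $u:=u^R$.

**Lemma 2 (Regularity and closed form).** *The map $x^\star$ is a continuously differentiable clearing rule, and $x_e^\star>0$ implies $u_e>0$. For $\tau=1$,*
$$x_e^\star=\frac M{R^2}\Big[\,2Ru_e-\|u\|_2^2+\sum_j(u_j-u_e)_+^2\Big]. \tag{4}$$

*Proof.* The shares sum to $M$ because $\int_0^R\delta w(\delta)\,d\delta=R^p/p$. The maps $u^\delta$ are uniformly Lipschitz, and at each $S$ their Jacobians are locally constant for almost every $\delta$. Dominated convergence therefore allows differentiation under the integral and shows that the derivative is continuous. Since $u_e^\delta$ is nondecreasing in $\delta$, $u_e=0$ forces $x_e^\star=0$.

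For (4), substitute $t_\delta=t_R+s$, so that $\delta=\sum_j(u_j-s)_+$ and $u_e^\delta=(u_e-s)_+$. Then
$$2\int_0^Ru_e^\delta\,d\delta=2\sum_j\int_0^{u_j}(u_e-s)_+\,ds=\sum_j\big[u_e^2-(u_e-u_j)_+^2\big].$$
Now use $(u_e-u_j)_+^2=(u_e-u_j)^2-(u_j-u_e)_+^2$ and $\sum_ju_j=R$. ∎

The next lemma is the central estimate. It bounds the incentives to preserve $e$ and to suppress $f$ jointly.

**Lemma 3 (Incentive bound).** *Let $0<\tau\le1$, $\gamma\in[0,g]^m$ and $G=\gamma\cdot x^\star$. For every $S$ and all $e\ne f$, with $z:=(u_f-u_e)_+$,*
$$(\partial_eG)_++(-\partial_fG)_+\ \le\ cp\Big(\frac{R-z}{n}\Big)^{\tau}. \tag{5}$$

*Proof.* Put
$$\chi(\delta):=\frac{\mathbf 1\{f\in A_\delta,\ e\notin A_\delta\}}{|A_\delta|}\in[0,1].$$
We first claim that
$$\mathbf 1\{e\in A_\delta\}\big(\gamma(e)-\bar\gamma_\delta\big)_++\mathbf 1\{f\in A_\delta\}\big(\bar\gamma_\delta-\gamma(f)\big)_+\le g\big(1-\chi(\delta)\big). \tag{6}$$
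The left side is always at most $(g-\bar\gamma_\delta)+\bar\gamma_\delta=g$, which settles the case $\chi=0$. If $\chi>0$, only the second term is present. It is at most $g(1-1/|A_\delta|)$, because $\gamma(f)$ is one of the $|A_\delta|$ numbers being averaged. This proves (6).

Next, $\int_0^R\chi=z$. Indeed, if $S_f\le S_e$, both sides vanish. Otherwise $e\in A_\delta$ implies $f\in A_\delta$, so (2) gives $\chi=\partial(u_f^\delta-u_e^\delta)/\partial\delta$ almost everywhere. Integrating, and using $u^\delta\to0$ as $\delta\to0$, gives the claim.

Since $\tau\le1$, the weight $w$ is nondecreasing. If $z<R$, then $(\chi-\mathbf 1_{[0,z]})(w-w(z))\ge0$ pointwise, and integration gives
$$\int_0^R\chi w\ \ge\ \int_0^zw .$$
If $z=R$, then $\chi=1$ almost everywhere and the same inequality holds.

By (2), (3), (6) and convexity of the positive part, the left side of (5) is at most
$$\frac{Mgp}{R^p}\int_0^R(1-\chi)w\ \le\ \frac{Mgp}{R^p}\int_z^Rw\ =\ \frac{Mgp}{R^p}(R-z)^\tau .$$
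Finally, $Mg/R^p=cn^{-\tau}$ by (1). ∎

### B. What no rule can prevent

Opposed stakes can rule out a potential [1, Prop. 1]. Identical stakes give one, whatever the rule, and this supplies equilibria for the lower bounds. Write $x_Z:=\sum_{e\in Z}x_e$.

**Lemma 4 (Joint suppression).** *Let $\tau\ge0$. Fix a rule $x$, a set $Z\subseteq\mathcal E$, and vectors $\omega\in\mathbb R_+^m$ and $S^0\in\mathbb R^m$ with $\|S^0-\omega\|_p^p\le bR^p$. Some instance with importance $\omega$ has an MME at which*
$$x_Z(S)\le x_Z(S^0)+M\,\|S^0-\omega\|_p^p/R^p .$$

*Proof.* Put $v=S^0-\omega$. Give every agent full eligibility, stakes $-g\mathbf 1_Z$, and a budget that covers the effort $v/n$. This respects (A2), since $c\|v/n\|_p^p\le B$.

The function $P=-gx_Z(S)-c\sum_i\|a_i\|_p^p$ is an exact potential [18]. It attains its maximum on the compact feasible set, and a maximizer is an MME. Comparing the maximizer with the profile $a_i=v/n$ gives
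$$-gx_Z(S)\ \ge\ \max P\ \ge\ -gx_Z(S^0)-cn^{-\tau}\|v\|_p^p .$$
Divide by $-g$ and use (1). ∎

These stakes have the reputational form used in [1]: the events in $Z$ are damaging and name every agent.

**Corollary 1 (Universal lower bounds).** *For every $\tau\ge0$ and every rule,*
$$\Delta(x)^p\ge 2^\tau R^p\min\{\tfrac12,b\}\qquad\text{and}\qquad \Delta(x)^p\ge R^p\min\{1-\tfrac1m,b\}. \tag{7}$$

*Proof.* As in the Lipschitz lower bound of [3], we start from a tie and favour an event that receives little there. Fix $d>0$.

For the first bound, let $S^0$ equal $d/2$ on two events and $0$ elsewhere. One of the two, say $f$, has $x_f(S^0)\le M/2$. Take $\omega=d\mathbf 1_f$, so that $\|S^0-\omega\|_p^p=2^{-\tau}d^p$. If this is below $R^p\min\{\frac12,b\}$, Lemma 4 with $Z=\{f\}$ gives an MME with $x_f<M$. An event of importance zero is then visible, so $\Delta(x)\ge d$.

For the second bound, repeat the argument with $S^0=0$, an event $f$ with $x_f(0)\le M/m$, and $\omega=d\mathbf 1_f$. Now $\|S^0-\omega\|_p^p=d^p$. ∎

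### C. The exact value

**Theorem 1 (Optimal amnesia margin).** *Let (A1)–(A2) hold, with any $n\ge1$ and $m\ge2$. For $0<\tau\le1$, the averaged rule satisfies $\Delta(x^\star)\le R$. Moreover:*

*(i) for quadratic costs ($\tau=1$),*
$$\Delta_\star=\min\Big\{\sqrt{nMg/c},\ \ n\sqrt{2B/c}\Big\};$$

*(ii) for linear costs ($\tau=0$),*
$$\Delta_\star=\Delta_\star^{\rm mix}=\min\big\{(1-1/m)\,Mg/c,\ \ nB/c\big\};$$

*(iii) for $0<\tau<1$ and $b\ge1$,*
$$(1-1/m)^{1/p}R\le\Delta_\star\le R.$$

*Proof.* All the lower bounds follow from (7). We prove three upper bounds.

*The averaged rule.* Take an MME under $x^\star$, a visible event $e$, and $f\ne e$. Put $r_i=(a_i(e))_+$ and $s_i=(-a_i(f))_+$. Shrinking an effort towards zero is always feasible, so optimality gives
$$cp\,r_i^\tau\le(\partial_eG_i)_+,\qquad cp\,s_i^\tau\le(-\partial_fG_i)_+ .$$
Since $\tau\le1$, Lemma 3 yields
$$(r_i+s_i)^\tau\le r_i^\tau+s_i^\tau\le\big((R-z)/n\big)^\tau.$$
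Summing $r_i+s_i\le(R-z)/n$ over the agents gives $\nu_e-\nu_f\le R-z$.

Because $e$ is visible, $u_e=S_e-t_R$, while $u_f\ge S_f-t_R$. Hence $S_f-S_e\le z$, and
$$\omega_f-\omega_e=(S_f-S_e)+(\nu_e-\nu_f)\le z+(R-z)=R. \tag{8}$$

*The budget bound.* Under $Mu^\delta/\delta$, a visible $e$ satisfies $S_f-S_e\le\delta$ for every $f$. At every feasible profile, Hölder's inequality gives $\nu_e-\nu_f\le2^{\tau/p}n(B/c)^{1/p}$. Letting $\delta\to0$,
$$\Delta_\star^{\rm mix}\le2^{\tau/p}\,n\,(B/c)^{1/p}. \tag{9}$$

*Linear costs.* Use $Mu^\delta/\delta$ with $\delta>(1-1/m)Mg/c$. By (2), each $G_i$ is Lipschitz in the $\ell_1$ norm with constant $(1-1/m)Mg/\delta<c$. Zero effort is therefore strictly dominant, and the margin over all equilibria is at most $\delta$. Let $\delta$ decrease to $(1-1/m)Mg/c$.

These three bounds give the upper bounds in (i)–(iii). ∎

Part (i) has two regimes. If $2nB\le Mg$, budgets limit the agents and an arbitrarily sharp ranking approaches the optimum. Otherwise $x^\star$ is optimal, and larger budgets do not enlarge the margin. In neither regime does the value depend on the number of events.

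**Remark 1 (Scope of the guarantee).** The proof of (8) uses only first-order conditions. The bound therefore holds at every rest point of projected-gradient play, and rest points exist by Brouwer's theorem. For $\tau=1$ and agent-specific stake ranges $g_i$ and unit costs $c_i$, the same proof gives (8) with $R^2=M\sum_ig_i/c_i$. The platform needs to know only this one number.

## IV. EXISTENCE, UNIQUENESS AND DYNAMICS

Theorem 1(i) controls every MME but does not assert that each instance has one. We now address this, with $\tau=1$ throughout the section.

Let $\xi\in\mathbb R^m$ have independent coordinates with density $\kappa(s)=\varepsilon^{-1}\cos^2(\pi s/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$.

**Lemma 5 (Bounded noise).** *For every Borel $H:\mathbb R^m\to[0,1]$, the function $\tilde H(S)=\mathbb E\,H(S+\xi)$ is twice continuously differentiable, with*
$$|\partial_e\tilde H|\le1/\varepsilon,\qquad \|\nabla^2\tilde H\|_2\le\pi^2/\varepsilon^2 .$$

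*Proof.* The joint density $K$ has compact support and a Lipschitz gradient. Two derivatives may therefore be moved onto $K$, and the resulting convolutions are continuous. Each such derivative of $K$ integrates to zero. Its integral against $H$ is thus bounded in absolute value by the integral of its positive part.

For the first derivative this bound is $\int(\kappa')_+=1/\varepsilon$. Inside its support $K$ is log-concave, so $\partial_v^2K\le(\partial_vK)^2/K$ for every direction $v$. The variables $(\kappa'/\kappa)(\xi_e)$ are independent and centred, and hence
$$\int(\partial_v^2K)_+\le\int\frac{(\partial_vK)^2}{K}=\|v\|_2^2\int\frac{\kappa'^2}{\kappa}=\frac{\pi^2}{\varepsilon^2}\|v\|_2^2 .\qquad∎$$

### A. Existence and mixed play

Call a rule *concave* if, in every instance, each payoff is strictly concave in the agent's own effort. Under a concave rule every instance has an MME [12]. Best responses to mixed strategies are also unique, so every equilibrium is pure.

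**Theorem 2 (Existence at vanishing cost).** *Let $\tau=1$.*

*(i) If $n\ge m$, then $x^\star$ is concave and $\Delta_\star^{\rm mix}=\Delta_\star$.*

*(ii) For all $n$ and $m$, some concave rule has margin at most $(1+9/\sqrt n)R$. Consequently $\Delta_\star^{\rm mix}\le(1+9/\sqrt n)\Delta_\star$.*

*Proof.* (i) By (4),
$$\frac{R^2}{M}x_e^\star+\|S\|_2^2=2Ru_e+\big(\|S\|_2^2-\|u\|_2^2\big)+\sum_j(u_j-u_e)_+^2 .$$
On each cell of Lemma 1 the map $u$ is affine and 1-Lipschitz, so each of the three terms on the right is convex there. The left side is continuously differentiable, and the cells cut any line into finitely many intervals. It is therefore convex on $\mathbb R^m$.

Up to a constant, $G_i=-\sum_e(\max\gamma_i-\gamma_i(e))\,x_e^\star$. The weights lie in $[0,g]$ and at most $m-1$ of them are nonzero. Since $Mg/R^2=c/n$, the function $G_i-\frac{m-1}{n}c\|S\|_2^2$ is concave. For $n\ge m$ the payoff is thus strictly concave. Theorem 1 and (9) then give $\Delta_\star^{\rm mix}=\Delta_\star$.

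(ii) Let $\tilde x(S)=\mathbb E\,x^\star(S+\xi)$ with $\varepsilon=9R/(4\sqrt n)$. By Lemma 5, the Hessian of $\tilde G_i=\gamma_i\cdot\tilde x$ has norm at most $Mg\pi^2/\varepsilon^2=16\pi^2c/81<2c$. The rule is therefore concave.

Suppose $e$ is visible at an MME with scores $S$, and let $f\ne e$. Then $t_R(S+\xi^0)<S_e+\varepsilon$ for some $\xi^0\in[-\varepsilon,\varepsilon]^m$. The level is monotone in the scores and commutes with common shifts, so it is 1-Lipschitz in the maximum norm. Thus $t_R(S+\xi)\le S_e+3\varepsilon$ for every $\xi$ in the cube. At each such $S+\xi$,
$$u_f-u_e\ \ge\ S_f+\xi_f-\max\{t_R,\ S_e+\xi_e\}\ \ge\ S_f-S_e-4\varepsilon .$$
Averaging (5) over $\xi$ gives
$$(\partial_e\tilde G_i)_++(-\partial_f\tilde G_i)_+\le\frac{2c}{n}\big(R+4\varepsilon-(S_f-S_e)\big).$$
The first-order conditions used for (8) now give $\nu_e-\nu_f\le R+4\varepsilon-(S_f-S_e)$. Hence $\omega_f-\omega_e\le R+4\varepsilon=(1+9/\sqrt n)R$. The last claim follows from this bound, (9) and Theorem 1(i). ∎

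### B. The price of a unique equilibrium

A *policy* is any Borel map $\Pi:\mathbb R^m\to\mathbb R_+^m$ with total mass $M$. It describes the allocation the platform would choose if it observed importance. Projected-gradient play updates all agents simultaneously by $a_i\leftarrow\operatorname{Proj}_i(a_i+\eta\nabla_{a_i}U_i)$, where $\operatorname{Proj}_i$ projects onto agent $i$'s feasible set.

**Theorem 3 (Uniqueness and convergence).** *Let $\tau=1$.*

*(i) For any policy $\Pi$, let $x(S)=\mathbb E\,\Pi(S+\xi)$ with $\varepsilon=9R/4$. Every instance has exactly one equilibrium, and it is pure. For $0<\eta\le1/(2c)$, each step of projected-gradient play contracts the distance to it by the factor $1-c\eta/20$. The equilibrium allocation is an average of allocations $\Pi(\omega')$ with $\|\omega'-\omega\|_\infty\le5R/2$. In particular, some rule with these properties has margin at most $5R$.*

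*(ii) If $b\ge1$, every rule with at most one MME in each instance has*
$$\Delta(x)\ge\big(\sqrt2-m^{-1/2}\big)R .$$
*For $m\ge6$ this strictly exceeds $\Delta_\star=R$.*

*Proof.* (i) Put $L=16\pi^2c/81<1.95c$. By Lemma 5, each $\nabla G_i$ is $(L/n)$-Lipschitz. The rule is therefore concave, and its equilibria are exactly the fixed points of the update. For two profiles $a,a'$,
$$\sum_i\|\nabla G_i(S)-\nabla G_i(S')\|_2^2\le\frac{L^2}{n}\|S-S'\|_2^2\le L^2\|a-a'\|_2^2 .$$
Before projection, the update is $a_i\mapsto(1-2c\eta)a_i+\eta\nabla G_i(S)$. Projection is nonexpansive, so the full update has Lipschitz constant at most $1-2c\eta+\eta L\le1-c\eta/20$. The contraction principle gives uniqueness and the rate.

At equilibrium, $2c|a_i(e)|\le|\partial_eG_i|\le Mg/\varepsilon$, so $\|\nu\|_\infty\le R^2/(2\varepsilon)=2R/9$. The allocation is $\mathbb E\,\Pi(\omega+\nu+\xi)$, and $2/9+9/4<5/2$. If $\Pi$ gives the whole capacity to a highest coordinate, a visible event trails every other by at most $5R$.

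(ii) We may assume $\Delta(x)<\infty$. Let $S^0=R\mathbf 1_{\mathcal E}$, choose $f$ with $x_f(S^0)\le M/m$, and put
$$h(s):=x_f(S^0+sR\mathbf 1_f)/M\in[0,1].$$
Then $h(0)\le1/m$. Instances with zero stakes, together with continuity, show that $h(s)=1$ for $s\ge\Delta(x)/R$.

Fix a sign $\pm$ and a number $\theta\ge-1$. Consider the instance with $\omega=S^0+\theta R\mathbf 1_f$ in which every agent has stakes $\pm g\mathbf 1_f$, eligibility $\{f\}$ and budget $Mg/n$. Every maximizer $s\in\mathbb R$ of
$$\pm h(s)-(s-\theta)^2 \tag{10}$$
satisfies $|s-\theta|\le1$. The equal efforts $a_i(f)=(s-\theta)R/n$ are therefore feasible. Equal sharing minimizes the total cost of a given score, so these efforts maximize the potential $\pm gx_f-c\sum_ia_i(f)^2$ and form an MME.

By hypothesis, (10) has a unique maximizer, which consequently depends continuously on $\theta$. It is at most $0$ at $\theta=-1$ and tends to infinity with $\theta$. Thus every $s\ge0$ is the maximizer for some $\theta$, for each sign. This gives numbers $\alpha^\pm$, depending on $s$, such that
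$$\alpha^-y-y^2\le h(s+y)-h(s)\le\alpha^+y+y^2\qquad\text{for all }y\in\mathbb R .$$
Letting $y\to0$ from both sides shows that $\alpha^+=\alpha^-=h'(s)$. As in the classical Glaeser inequality, taking $y=\pm h'(s)/2$ and using $0\le h\le1$ yields
$$|h'(s)|\le2\sqrt{\min\{h(s),1-h(s)\}}\qquad(s\ge0).$$
On $[0,\Delta(x)/R]$ the function $h$ passes from $1/m$ to $1$. Therefore
$$\frac{\Delta(x)}R\ge\int_{1/m}^1\frac{dy}{2\sqrt{\min\{y,1-y\}}}=\sqrt2-m^{-1/2}.\qquad∎$$

## V. OTHER DESIGN CHOICES

### A. Tuning the softmax gain

Softmax keeps every event visible, so its margin is infinite. A fairer comparison uses the *importance loss*
$$\ell:=\max_e\omega_e-\sum_e\omega_ex_e/M .$$
By Theorem 1, $\ell\le R$ at every MME under $x^\star$.

**Proposition 1 (Softmax gap).** *Let $\tau=1$, $m\ge3$ and $B\ge Mg/9$. For every gain $\lambda>0$, the rule $x_e\propto\exp(\lambda S_e)$ has an instance and an MME with*
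$$\ell\ge\frac R6\sqrt{\min\{n,\ \ln(m-1)\}} .$$

*Proof.* Put $y=\min\{\lambda Mg/(12c),\ \frac13\sqrt{Mg/c}\}$. Let $\omega_f=ny+\lambda^{-1}\ln(m-1)$, and let all other importances be zero. Every agent has stakes $-g\mathbf 1_f$, eligibility $\{f\}$ and budget $cy^2$. If all suppress fully, then $x_f=M/2$.

An agent that withdraws $s\in[0,y]$ units of suppression saves at most $2cys$. By concavity of $\tanh$ on $[0,\infty)$ and the bound $\tanh v\ge\frac34\min\{v,1\}$ there, it loses
$$\tfrac12Mg\tanh(\lambda s/2)\ \ge\ \tfrac38Mg\,s\min\{\lambda/2,\ 1/y\}\ \ge\ 2cys .$$
Preserving $f$ is worse than zero effort. The profile is therefore an MME, with $\ell=\omega_f/2$.

If $y$ equals the first term of its minimum, then $ny=\lambda R^2/12$, and the arithmetic–geometric mean inequality gives $\ell\ge R\sqrt{\ln(m-1)/12}$. Otherwise $\ell\ge ny/2=R\sqrt n/6$. ∎

### B. Several slots and steeper costs

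Suppose the display has $k$ slots, $1\le k<m$, each worth $M$. A rule now satisfies $0\le x_e\le M$ and $\sum_ex_e=kM$. In Definition 1 we count the pairs with $x_e>0$ and $x_f<M$, which leaves the margin unchanged when $k=1$.

**Theorem 4 (All exponents and slot counts).** *Let $\tau>0$ and $b\ge1$, and put $\bar R:=R\max\{1,2^{(\tau-1)/p}\}$. Let $\rho=1$ if $\tau\ge1$, and $\rho=(1-\frac1{m-k+1})^{1/p}$ otherwise. Then*
$$\rho\bar R\ \le\ \Delta_\star\ \le\ \Delta_\star^{\rm mix}\ \le\ (1+1/\tau)^{\tau/p}\,\bar R\ <\ 1.45\,\bar R .$$

*Proof.* *Lower bound.* Lemma 4 holds unchanged. Assume $\Delta(x)<\infty$. In the proof of Corollary 1, set aside $k-1$ events and give them score and importance greater than $d+\Delta(x)$. Build $S^0$ and $\omega$ as before on the other $m-k+1$ events.

At $S^0$ one of these other events is visible. The zero-stake instance with importance $S^0$ then shows that each set-aside event holds a full slot. The others share exactly $M$, so $f$ can be chosen as before. At the resulting MME we have $x_f<M$, so $f$ and the set-aside events together hold less than $kM$. An event of importance zero is visible. Thus (7) holds with $m-k+1$ in place of $m$.

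*Upper bound.* Use the clipped linear rule [3], [5],
$$x_e=M\min\{1,(S_e-t)_+/\delta\},$$
with $t$ chosen to give total $kM$. It is a scaled projection onto a polytope, hence continuous and piecewise affine. If $x_e>0$ and $x_f<M$, then $S_f-S_e<\delta$.

On each full-dimensional piece, $\partial_eG_i=(M/\delta)\mathbf 1\{e\in A\}(\gamma_i(e)-\bar\gamma)$, where $A$ is the set of unclipped events and $\bar\gamma$ is the mean stake on $A$. Hence $G_i$ is $(Mg/\delta)$-Lipschitz along each of the directions $\mathbf 1_e$, $\mathbf 1_f$ and $\mathbf 1_e-\mathbf 1_f$. So is its expectation against any mixed strategies of the other agents.

At a best response put $r_i=(a_i(e))_+$ and $s_i=(-a_i(f))_+$. Shrinking whichever of these are positive, at equal rates, gives $cp(r_i^\tau+s_i^\tau)\le Mg/\delta$. Since $(r+s)^\tau\le\max\{1,2^{\tau-1}\}(r^\tau+s^\tau)$, in every mixed equilibrium $\nu_e-\nu_f\le(\bar R^p/(p\delta))^{1/\tau}$ almost surely. Therefore
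$$\Delta^{\rm mix}(x)\le\delta+\big(\bar R^p/(p\delta)\big)^{1/\tau}.$$
With $q=\tau/p$ and $\delta=q^{1/p}\bar R/\tau$, the right side equals $q^{-q}\bar R=(1+1/\tau)^{\tau/p}\bar R$. Finally, $q^{-q}<1.45$ on $(0,1)$. ∎

The scale of the margin is thus set by the value of one slot, however many slots there are.

### C. The proportional target

The objective in [1] is $J=\|x-x^{\rm ref}\|_1/(2M)$, where $x^{\rm ref}=M\omega/\sum_e\omega_e$ and $k=1$. Fix $W>0$. Let $J_\star$ be the infimum, over rules that may depend on $W$, of the worst value of $J$ at an MME of an instance with $\sum_e\omega_e\ge W$.

**Proposition 2 (Optimal mismatch).** *Let $\tau=1$ and $b\ge1$, and put $\Lambda:=\min\{1,mR^2/W^2\}$. Then $\Lambda/24\le J_\star\le\Lambda$.*

*Proof.* For the upper bound, put $y_e=(S_e)_+/\max\{W,\sum_j(S_j)_+\}$ and $x_e=M[y_e+(1-\sum_jy_j)/m]$. Then $x(\omega)=x^{\rm ref}$. Each partial derivative of $x$, where it exists, is a difference of two probability vectors times a factor in $[0,M/W]$. Hence best responses satisfy $2c|a_i(e)|\le Mg/W$, and
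$$J\le\|\nu\|_1/W\le mR^2/(2W^2).$$
Also $J\le1$ always.

For the lower bound, let $S^0=(W/m)\mathbf 1_{\mathcal E}$ and $N=\lfloor m/2\rfloor\ge m/3$. Let $Z$ consist of $N$ events with the smallest shares at $S^0$, and let $Z'$ be a disjoint set of $N$ events. Put
$$\omega=S^0+s(\mathbf 1_Z-\mathbf 1_{Z'}),\qquad s=\min\{W/m,\ R^2/(4W)\}.$$
Then $\omega\ge0$, $\sum_e\omega_e=W$, and $\|S^0-\omega\|_2^2/R^2=2Ns^2/R^2\le Ns/(2W)\le1$. Lemma 4 gives an MME with $x_Z/M\le N/m+Ns/(2W)$, whereas $x_Z^{\rm ref}/M=N/m+Ns/W$. Thus $J\ge Ns/(2W)\ge\Lambda/24$. ∎

## VI. NUMERICAL OBSERVATIONS

The values below are evaluations of the formulas above at $\tau=1$.

*Computing the rule:* Formula (4) requires one simplex projection. For $R=1$ and $S=(0.6,0.3,0.1,-0.2)$, the level is $0$ and $u=(0.6,0.3,0.1,0)$. The shares are $x^\star/M=(0.74,0.23,0.03,0)$.

*The threshold with two events:* An event whose score trails by $z\in[0,R]$ receives the share $(R-z)^2/(2R^2)$. Suppose $f$ leads $e$ in importance by $d\ge0$, and every agent has stake $-g$ in $f$, full eligibility and a slack budget. If $d>R$, then $e$ receives nothing at any MME. If $d<R$, the potential is maximized with $e$ ahead in score by $(R-d)/2$, and $e$ receives more than half the capacity. The rule therefore makes no promise about gaps inside its margin.

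*The parameters of [1]:* The six-event example there has $n=3$, $M=100$, $g=5$, $c=1$ and largest budget $8$. Theorem 1 gives $\Delta_\star=\min\{\sqrt{1500},12\}=12$. These parameters lie in the budget-limited regime, and the optimal worst-case margin exceeds that example's whole importance range of $5$.

## VII. CONCLUSIONS

We determined the smallest importance gap that a continuous clearing rule can protect at all pure equilibria of the Memory Market Game, for linear and quadratic costs with equal unit prices. Under quadratic costs and large budgets it is $\sqrt{nMg/c}$, whatever the number of events, and averaged water filling attains it. In that regime, guaranteed existence is asymptotically free in large populations, while guaranteed uniqueness costs a constant factor greater than one when $m\ge6$.

Several constants are only bracketed here. They concern rules with a unique equilibrium, mixed equilibria when $n<m$, exponents $\tau>1$, finite $m$ when $0<\tau<1$, several slots, and the proportional target. We also do not prove that the unsmoothed rule $x^\star$ has an MME in every instance when $n<m$ or $\tau<1$.
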